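\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\RR}{\mathbf R}
\newcommand{\CC}{\mathbf C}
\newcommand{\g}{\mathfrak g}
\newcommand{\n}{\mathfrak n}
\newcommand{\h}{\mathfrak h}
\newcommand{\Der}{\operatorname{Der}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{No Closed Form for the Continuous Fermat-Weber Point of Convex Polygons and of Simple Polytopes with Many Facets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the Euclidean Fermat-Weber problem with demand spread uniformly over a convex polytope or over its boundary, and ask whether the optimal point is given by a formula. A formula may use algebraic functions of any number of variables and arbitrary $C^\infty$ functions of at most $k$ variables. For convex $n$-gons, $n\ge3$, we prove that the least possible $k$ is $2n-4$. For simple polytopes in $\RR^d$, $d\ge3$, with $n\ge\binom{d+2}{2}$ facets, it is $nd-d(d+1)/2-1$. In both cases this is the number of parameters of the shape itself, and the lower bound holds on every nonempty open set of inputs. We also prove that a triangle with algebraic vertices has an algebraic optimal point only if it is equilateral.
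\end{abstract}

\section{Introduction}\label{intro}

The question of where to place a facility so that its total distance to the customers is least goes back to Fermat, and Torricelli answered it for three customers by a geometric construction. For more customers one relies on iterations such as Weiszfeld's \cite{W37}. In 1988, Bajaj \cite{B88} gave a reason: already for five customers, the optimal point cannot in general be expressed by radicals.

In 2005, Fekete, Mitchell, and Beurer \cite{FMB05} gave exact algorithms for continuous demand on a polygon in the $L_1$ norm. They expected the Euclidean case to be as intractable as the classical problem. In 2014, Zhang and Carlsson \cite{ZC14} showed that the Euclidean objective function has a closed form, both for a convex polygon and for its boundary, and suggested that this persists in every fixed dimension. The minimizer was left to iteration. In 2018, Panov and Savvateev \cite{PS18} remarked that even for a triangle no finite formula for it seemed to be known. A similar question for the electrostatic center of a triangle appears in \cite{AK13}.

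A proof that the optimal point is not elementary would leave open the possibility that some special function expresses it. In this paper we therefore allow all smooth functions and count only their arguments, as in Hilbert's thirteenth problem.

Let $d\ge2$ and let
\[
P=\{\xi\in\RR^d:\ \ip{\nu_i}{\xi}\le p_i,\ i=1,\dots,n\},\qquad \|\nu_i\|=1,
\]
be a polytope with $n$ facets. We assume that $P$ is \emph{simple}, that is, every vertex lies on exactly $d$ facets. This holds for all polygons and for generic facet hyperplanes. The input $a\in\RR^m$, $m=nd$, consists of the $p_i$ and stereographic coordinates of the $\nu_i$. The demand set $S$ is $P$ or $\partial P$, and $q\in\{d,d-1\}$ is its dimension. Put
\[
f(a,X)=\int_S\|X-\xi\|\,d\xi ,
\]
with respect to $q$-dimensional volume. The average distance differs from $f$ by an algebraic function of $a$ as a factor. The function $f$ is convex in $X$, it increases in the outer normal directions on $\partial P$, and inside $P$ it is analytic with positive definite Hessian $H$. Hence its minimizer $X^*(a)$ is unique, interior, and analytic in $a$.

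A \emph{formula of arity $k$} on an open set $U$ of inputs is a finite sequence of complex-valued $C^\infty$ functions on $U$, each of which is
\begin{enumerate}
\item[(i)] a constant or a coordinate of $a$; or
\item[(ii)] a root of a polynomial whose coefficients are polynomials in earlier terms and have no common zero in $U$; or
\item[(iii)] $\varphi(g_1,\dots,g_k)$, where the $g_j$ are earlier terms and $\varphi$ is any $C^\infty$ function on an open subset of $\RR^k$, or any holomorphic function on an open subset of $\CC^k$.
\end{enumerate}
A formula \emph{computes} each of its terms. Because of (ii), the vertices could equally well serve as the input.

\begin{theorem}\label{main}
Let $S=P$ or $S=\partial P$. Suppose that $d=2$ and $n\ge3$, or that $d\ge3$ and $n\ge\binom{d+2}2$. Put
\[
\rho=nd-\frac{d(d+1)}2-1 .
\]
There is no nonempty open set of simple polytopes on which a formula of arity less than $\rho$ computes a coordinate of $X^*$ or the optimal value. Near every input, a formula of arity $\rho$ computes all of them.
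\end{theorem}

The number $\rho$ is the dimension of the space of shapes up to similarity. The formula of arity $\rho$ simply takes $X^*$ itself as its special function, and the theorem says that no variable can be saved. For a triangle, for instance, no combination of algebraic operations with exponentials, logarithms, Lambert's function, or any other smooth functions of one variable gives the optimal point. We prove two further statements, the first of which is a step toward Theorem \ref{main}.

\begin{theorem}\label{indep}
Let $d\ge2$, $n\ge d+1$, and $S=P$ or $S=\partial P$. On every nonempty connected open set of simple polytopes, the $d$ coordinates of $X^*(a)$ are algebraically independent over $\CC(a)$.
\end{theorem}

\begin{theorem}\label{triangle}
Let $P$ be a triangle whose vertices have algebraic coordinates, and let $S=P$ or $S=\partial P$. Both coordinates of $X^*$ are algebraic if and only if $P$ is equilateral.
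\end{theorem}

Some smoothness is needed in (iii), since by the theorem of Kolmogorov and Arnold continuous functions of one variable and addition represent every continuous function on a cube; see \cite{V04}. Ostrowski \cite{O20} showed that $\sum x^j/j^y$ is not a superposition of algebraic functions and analytic functions of one variable, because it satisfies no algebraic differential equation. That argument does not apply here, since the derivatives of $X^*$ generate a field of finite transcendence degree. Differentially algebraic functions of infinite analytic complexity were constructed by Stepanova \cite{S19}. We know of no earlier lower bound of this kind for the Fermat-Weber point.

Our tools come from differential algebra. The proof of Lemma \ref{frame} adapts the method of Ax \cite{A71}, in the form given for principal connections by Bl\'azquez-Sanz, Casale, Freitag, and Nagloo \cite{BCFN}. The use of residues to exclude new constants goes back at least to Rosenlicht \cite{R74}. Section \ref{closed} follows Aomoto's treatment \cite{A77} of spherical volumes as iterated integrals.

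We proceed as follows. Section \ref{closed} derives a closed form for the objective in every dimension and finds some of its branches. Section \ref{independence} proves Theorem \ref{indep}. Sections \ref{integrals} and \ref{rigid} show that the optimality condition has a first integral only along similarities, and Section \ref{count} deduces Theorem \ref{main}. Section \ref{baker} proves Theorem \ref{triangle}.

\section{Computing the Average Distance from a Point to a Convex Polytope}\label{closed}

Let $Q_i$ be the $i$th facet, $h_i=p_i-\ip{\nu_i}{X}$, and $J_i=\int_{Q_i}\|X-\xi\|\,d\xi$. For every $X\in\RR^d$,
\begin{equation}\label{facets}
f=\sum_iJ_i\quad(q=d-1),\qquad f=\frac1{d+1}\sum_ih_iJ_i\quad(q=d),
\end{equation}
the second identity by the divergence theorem.

Now let $X$ be interior. For a proper face $Q$ of dimension $j$, let $r_Q>0$ be the distance from $X$ to its affine hull, and call the nearest point the \emph{foot}. Put $I_Q^p=\int_Q\|X-\xi\|^p\,d\xi$ and
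\[
\Theta_Q=I_Q^{-j}\quad(j\text{ odd}),\qquad \Theta_Q=r_QI_Q^{-j-1}\quad(j\text{ even}).
\]
For a vertex, $\Theta_Q=1$.

\begin{lemma}\label{schlafli}
The function $f$ is a linear combination of the $\Theta_Q$ with coefficients algebraic in $(a,X)$. Each $d\Theta_Q$ is a $\CC$-linear combination of forms $\Theta_R\,du/u$, where $R$ is a proper face of $Q$ and $u$ is algebraic in $(a,X)$.
\end{lemma}

\begin{proof}
For a facet $Q'$ of $Q$, let $s_{Q'}$ be the signed distance from the foot of $Q$ to the affine hull of $Q'$. The divergence theorem gives
\[
(j+p)I_Q^p=p\,r_Q^2I_Q^{p-2}+\sum_{Q'}s_{Q'}I_{Q'}^p .
\]
By induction, this expresses $I_Q^p$ through the $\Theta$'s for every odd $p$ with $-j-1\le p\le1$. The first claim follows from \eqref{facets}.

For even $j\ge2$, $\Theta_Q$ is the volume of the radial projection of $Q$ to the unit sphere about $X$. Schl\"afli's formula \cite{M94} states that $(j-1)\,d\Theta_Q=\sum_R\Theta_R\,d\theta_R$, where $R$ runs over the $(j-2)$-faces and $\theta_R$ is the spherical dihedral angle. Here $\exp(\sqrt{-1}\,\theta_R)$ is algebraic.

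For odd $j$, move the foot to the origin and scale by $1/r_Q$. Then $\Theta_Q=\int(1+\|\zeta\|^2)^{-j/2}d\zeta$ over a polytope in $\RR^j$ with facets $\ip e\zeta=s$, $\|e\|=1$. A facet $Q'$ contributes
\[
\int_{Q'}\big(ds-\ip\zeta{de}\big)(1+\|\zeta\|^2)^{-j/2}
\]
to $d\Theta_Q$. The first part equals $\Theta_{Q'}\,d\sinh^{-1}s$. The second is absent for $j=1$. For $j\ge3$, the divergence theorem turns it into $(j-2)^{-1}\sum_R\ip{e_R}{de}\Theta_R$, where $e_R$ is the outer normal of $Q'$ along its facet $R$. If the two facets through $R$ have normals $e,e'$ at angle $\phi$, their terms $\ip{e_R}{de}$ add up to $d\ip e{e'}/\sin\phi=-d\phi$. All these forms are of the required type.
\end{proof}

Thus $f$ is a combination of iterated integrals of logarithmic forms, which is a closed form of the kind anticipated in \cite{ZC14}. We call the functions $u$ \emph{letters}. When $d=2$ we take as letters the $n$ functions $\exp L_i$, where
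\begin{equation}\label{L}
L_i=\Theta_{Q_i}=\sinh^{-1}(s_i^+/h_i)-\sinh^{-1}(s_i^-/h_i).
\end{equation}
Here the edge $Q_i$ runs counterclockwise from $P_i$ to $P_{i+1}$ with unit tangent $t_i$, and $s_i^-=\ip{P_i-X}{t_i}$, $s_i^+=\ip{P_{i+1}-X}{t_i}$.

A \emph{monomial} will mean a product of integer powers, with exponents not all zero. We use the following consequence of \cite[Proposition 4]{R76}, obtained by writing the $\lambda_j$ in a basis over the rationals.

\begin{lemma}[Ax, Rosenlicht]\label{residue}
Let $K\subseteq E$ be fields of characteristic zero, $y\in E$, $u_j\in E^\times$, and let $\lambda_j\in K$ be not all zero. If $dy=\sum_j\lambda_j\,du_j/u_j$ in the module of differentials $\Omega_{E/K}$, then some monomial in the $u_j$ is algebraic over $K$.
\end{lemma}

Let $B$ be the finite extension of $\CC(a,X)$ generated by the letters and the coefficients in Lemma \ref{schlafli}. Modulo constants, the letters generate a free abelian group. We replace them by a basis $u_j$, $j\in\mathcal J_0\cup\mathcal J_1$, such that the $u_j$ with $j\in\mathcal J_0$ are algebraic over $\CC(a)$, while no monomial in the $u_j$ with $j\in\mathcal J_1$ is.

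Choose among the $\Theta_Q$, in order of increasing dimension, a basis $z=(z_1,\dots,z_N)^T$ of their span over $\CC$. Then
\[
f=b^Tz,\qquad dz=\alpha z,\qquad \alpha=\sum_jA_j\frac{du_j}{u_j},
\]
with $b\in B^N$ and constant strictly lower triangular matrices $A_j$. Let $\g$ be the Lie algebra generated by all the $A_j$, and $\n$ the subalgebra generated by those with $j\in\mathcal J_1$. Both are nilpotent, and $G=\exp\g$ and $G_1=\exp\n$ are algebraic groups.

\begin{lemma}\label{flat}
We have $\alpha\wedge\alpha=0$, and $\n$ is an ideal of $\g$.
\end{lemma}

\begin{proof}
The $z_i$ are linearly independent over $B$. Otherwise take the first relation $z_l=\sum_{i<l}c_iz_i$ and the largest $i$ with $c_i$ nonconstant. Differentiating and comparing the coefficients of $z_i$ shows that $dc_i$ is a $\CC$-linear combination of the $du_j/u_j$, contrary to Lemma \ref{residue}. Now $d(dz)=0$ gives $(\alpha\wedge\alpha)z=0$, and so $\alpha\wedge\alpha=0$.

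Take a linear functional on $\g$ that kills $\n$, and let $c_{ij}$ be its value on $[A_i,A_j]$. The mixed components of $\alpha\wedge\alpha=0$ give
\[
\sum_{i\in\mathcal J_1}\Big(\sum_{j\in\mathcal J_0}c_{ij}\,\frac{\partial\log u_j}{\partial a_l}\Big)\,d_X\log u_i=0\qquad(l=1,\dots,m).
\]
By Lemma \ref{residue} the inner sums vanish, and by the same lemma these $c_{ij}$ vanish. Hence every $A_j$ normalizes $\n$.
\end{proof}

Fix a base point $(a^0,X^0)$, with $X^0$ interior, off an algebraic hypersurface that contains the branch points, zeros, and poles of the generators of $B$ and their conjugates. By Lemma \ref{flat} there is an analytic germ $Y$ with values in $G$ such that $dY=\alpha Y$ and $Y=I$ at the base point. Then $f=b^TYz^0$ for a constant vector $z^0$. For $e\in\g$ put
\[
f_e=b^TYez^0 .
\]
To find some of the $f_e$ we use the expansion, for small $r>0$,
\begin{equation}\label{ball}
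\int_{\zeta\in\RR^j,\ \|\zeta\|\le R}\sqrt{r^2+\|\zeta\|^2}\,d\zeta
=(\text{analytic in }r^2,R)+
\begin{cases}c_jr^{j+1}\log r,&j\text{ odd},\\ c_jr^{j+1},&j\text{ even},\end{cases}
\end{equation}
where $c_j\ne0$. Up to the area of the unit sphere, $c_j$ is $-\binom{1/2}{(j+1)/2}$ for odd $j$, by the binomial series. For even $j$ it is $-\int_0^1t^2(t^2-1)^{j/2-1}dt$, by substituting the square root as the variable.

\begin{lemma}\label{branches}
For all $i,j$ there is $e\in\n$ with $f_e=h_i^{q+1}-h_j^{q+1}$. If $d$ is even, there is also $e\in\n$ with $f_e=h_i^{q+1}$.
\end{lemma}

\begin{proof}
By \eqref{facets} and \eqref{ball}, near a relative interior point of $Q_i$ the function $f$ is an analytic function plus $c\,h_i^{q+1}\log|h_i|$ for even $d$, or plus $c\,h_i^{q+1}\operatorname{sign}h_i$ for odd $d$. The constant $c\ne0$ depends only on $d$ and $q$.

Continue $f$ analytically along a loop in $X$, with $a=a^0$. For even $d$, go to $Q_i$, circle the complex hyperplane $h_i=0$, and return. For odd $d$, leave $P$ through $Q_i$ and come back through $Q_j$; this is possible because $f$ is analytic on the connected exterior of $P$. The loop adds to $f$ a nonzero multiple of $\psi=h_i^{q+1}$ in the first case, and of $\psi=h_i^{q+1}-h_j^{q+1}$ in the second.

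Perturb the loop off the excluded hypersurface, and repeat it until all functions of $B$ return to their original branches. Then $Y$ becomes $Y\gamma$. We have $\gamma\in G_1$, since $\alpha$ takes values in $\n$ along the loop. Hence $b^TY\gamma^tz^0=f+tc'\psi$ for all integers $t$, with $c'\ne0$. Both sides are polynomials in $t$, so we may take $e=(\log\gamma)/c'$.
\end{proof}

\section{The Algebraic Independence of the Coordinates of the Optimal Point}\label{independence}

We begin with a simplex $T$ with vertices $V_0,\dots,V_d$, where $Q_i$ is opposite $V_i$. Let $l=1$ for even $d$ and $l=2$ for odd $d$. Split $\RR^d=\RR^{d-l}\times\RR^l$ orthogonally, with the second factor parallel to the face $V_0\dots V_l$. Let $T_\varepsilon$ be obtained by multiplying the second component by $\varepsilon$. We write $x=(x_i)$ and $(\xi_i)$ for the barycentric coordinates of $X$ and $\xi$ in $T_\varepsilon$.

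\begin{lemma}\label{inside}
As $\varepsilon\to0$, the barycentric coordinates of the optimal point of $T_\varepsilon$ stay bounded away from zero.
\end{lemma}

\begin{proof}
The projection of $T$ to $\RR^{d-l}$ is a simplex $T'$. Describe $\xi$ by its projection $y\in T'$ and by $\zeta=(\xi_0,\dots,\xi_l)/t$, where $t=\xi_0+\dots+\xi_l$ is an affine function of $y$. The normalized demand is a product $\mu(dy)\,\mu_\varepsilon(d\zeta)$ plus, when $q=d-1$, a mass $O(\varepsilon)$ on the facets $Q_i$ with $i>l$. The density of $\mu$ is proportional to $t^{q-d+l}$. The measure $\mu_\varepsilon$ is uniform on the standard $l$-simplex, or uniform on each of its facets with weights that have positive limits.

Let $(y^*,\zeta^*)$ be the optimal point. Then $y^*$ tends to the unique median of $\mu$, which is interior to $T'$. So $t(y^*)$ and the $x_i$ with $i>l$ are bounded below, and $\|X^*-\xi\|$ is comparable to $\|y-y^*\|+\varepsilon\|\zeta-\zeta^*\|$.

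Suppose that $\zeta_j^*\to0$ along a sequence. Optimality says that
\[
\frac{\xi_j-x_j}{\|X^*-\xi\|}=\frac{t(y)(\zeta_j-\zeta_j^*)}{\|X^*-\xi\|}+\frac{(t(y)-t(y^*))\,\zeta_j^*}{\|X^*-\xi\|}
\]
has mean zero. The second term, and the facets with $i>l$, contribute $o(1)$. Let $M(\varepsilon)=\int_{T'}(\|y-y^*\|+\varepsilon)^{-1}dy$. This is of order $\log(1/\varepsilon)$ if $d-l=1$ and of order $1$ otherwise. On $\{\zeta_j\ge1/3\}$ the first term contributes at least $cM(\varepsilon)$. Where it is negative, put $\delta=\zeta_j^*-\zeta_j\in(0,\zeta_j^*]$. Its integral over $y$ then has absolute value at most
\[
C\delta M(\varepsilon\delta)\le C'\delta\big(M(\varepsilon)+\log(1/\delta)\big)=o(M(\varepsilon)).
\]
So the mean is eventually positive, a contradiction.
\end{proof}

Let $s_{ij}=(h_j-h_i\ip{\nu_i}{\nu_j})/\sqrt{1-\ip{\nu_i}{\nu_j}^2}$. This is the signed distance from the foot of $Q_i$ to the affine hull of $Q_i\cap Q_j$. For any simplex define
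\[
\psi=\sum_{i\le l}h_i^{q-d+1}\psi_i,\qquad
\psi_i=\begin{cases}h_i^d,&l=1,\\[1mm] \displaystyle\sum_{j\le2,\ j\ne i}\int_0^{s_{ij}}(h_i^2+s^2)^{(d-1)/2}ds,&l=2.\end{cases}
\]

\begin{lemma}\label{expansion}
Let $x^0$ have positive coordinates. For the simplices $T_\varepsilon$, near $(\varepsilon,x)=(0,x^0)$ and for $\varepsilon>0$, we have $f=A+c\,\psi\log\varepsilon$, where $c\ne0$ and $A,\psi$ are analytic in $(\varepsilon,x)$ at $(0,x^0)$.
\end{lemma}

\begin{proof}
For $i>l$, the facet $Q_i$ stays away from $X$, so $h_i$ and $J_i$ are analytic. For distinct $i,j\le l$, the function $h_i/\varepsilon$ is analytic and positive, and when $l=2$ the function $s_{ij}/\varepsilon$ is analytic.

Fix $i\le l$, and take a ball of small fixed radius $R$ about the foot in the hyperplane of $Q_i$. The part of $J_i$ outside the ball is analytic, since the integrand is analytic there and the boundary of the region moves analytically. If $l=1$, the ball lies in $Q_i$, and we apply \eqref{ball} in the odd dimension $d-1$.

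If $l=2$, the facet is obtained within the ball by removing the two caps $\{\xi_j<0\}$, $j\le2$, $j\ne i$. They are disjoint because $t>0$ on the ball. The integrand is radial, so each cap contributes half of the ball minus a signed slab. What remains is
\[
\sum_{j\le2,\ j\ne i}\int_0^{s_{ij}}ds\int_{\zeta\in\RR^{d-2},\ \|\zeta\|^2\le R^2-s^2}\sqrt{h_i^2+s^2+\|\zeta\|^2}\,d\zeta .
\]
Apply \eqref{ball} in the odd dimension $d-2$ and scale $h_i$ and $s$ by $\varepsilon$. In both cases $J_i$ is an analytic function plus $c_{d-l}\psi_i\log\varepsilon$, and \eqref{facets} finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{indep}]
\emph{Simplices.} Suppose that a nonzero polynomial $\Phi$ in the vertices and $X$ vanishes at $X=X^*$ on an open set of simplices. It then does so on all simplices of the same orientation. Choose $\Phi$ of least degree in $X$. We claim that for every such $T$,
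\begin{equation}\label{tangent}
\ip{\nabla\Phi}{H^{-1}\nabla\psi}=0\quad\text{at }X=X^*,
\end{equation}
where $\nabla$ is the gradient in $X$.

The left side is unchanged by affine changes of the coordinates $X$, and along $T_\varepsilon$ it is analytic in $\varepsilon>0$. Suppose it is not identically zero. By Lemma \ref{inside}, there is a sequence $\varepsilon\to0$ on which it is nonzero and the optimal points tend to some $x^0$ with positive coordinates. Consider the $d+1$ equations
\[
\nabla_x(A+c\,\psi/\eta)=0,\qquad \Phi=0
\]
in the $d+2$ unknowns $(\varepsilon,x,\eta)$. Our sequence gives solutions with $\eta=1/\log\varepsilon$. At these solutions the Jacobian in $(x,\eta)$ is a nonzero multiple of the left side of \eqref{tangent}. The solutions with $\varepsilon\eta\ne0$ and nonzero Jacobian form a semianalytic set of dimension one near $(0,x^0,0)$. Its germ is a finite union of Puiseux arcs, so $\eta=O(\varepsilon^r)$ on it for some $r>0$. This contradicts $\eta=1/\log\varepsilon$, and \eqref{tangent} follows.

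Equation \eqref{tangent} holds for every choice of the $l+1$ distinguished vertices. For a regular simplex, $\psi$ is a symmetric homogeneous polynomial in $h_0,\dots,h_l$, and it is positive at the center $X^*$. By Euler's identity, $\nabla\psi$ is there a nonzero multiple of $\nu_0+\dots+\nu_l$. Since $l<d$, these sums span $\RR^d$ as the choice varies. So $\nabla\Phi=0$ at $X^*$ for all nearly regular simplices. By minimality $\Phi$ does not involve $X$, and then $\Phi=0$, a contradiction.

\emph{Simple polytopes.} An algebraic dependence gives a polynomial $\Phi$ in the vertices and $X$ that vanishes at $X^*$ on a whole connected component of the space of simple polytopes, and that is a nonzero polynomial in $X$ for some $P$ in this component. Take affine coordinates $y$ in which the cone of $P$ at one vertex is the positive orthant, and put
\[
\pi_\delta(y)=\frac{y}{\delta+(1-\delta)\sum_iy_i},\qquad 0<\delta\le1 .
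\]
For affine maps $g$ near the identity, the polytopes $g\pi_\delta(P)$ lie in the same component. As $\delta\to0$ they tend to $g(T)$, where $T=\{y\ge0,\ \sum y_i\le1\}$. The demand measures converge weakly, so the optimal points converge.

Substitute the vertices of $g\pi_\delta(P)$ in $\Phi$ and clear denominators. The resulting polynomial in $(\delta,g,X)$ is nonzero, because $\pi_1$ is the identity. Divide it by the highest possible power of $\delta$ and let $\delta\to0$. We obtain a nonzero relation for the simplices $g(T)$, which has just been excluded.
\end{proof}

\section{The First Integrals of the Optimality Condition}\label{integrals}

Let $U$ be a nonempty open set of inputs. By Theorem \ref{indep}, we may take the base point of Section \ref{closed} to be $(a^0,X^*(a^0))$ with $a^0\in U$. Let $\mathcal U$ be an algebraic closure of the fraction field of $\CC[[a-a^0]]$. The derivations $\partial_j=\partial/\partial a_j$ extend to $\mathcal U$, and their common kernel is $\CC$. Call a subfield \emph{stable} if all the $\partial_j$ preserve it.

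From now on we substitute $X=X^*(a)$, drop the star, and identify functions with their Taylor series. Expressions such as $\nabla f$, $H$, and $f^{(\beta)}$ denote partial derivatives in $(a,X)$ taken before the substitution. By Theorem \ref{indep}, the substitution embeds $B$ in $\mathcal U$. Let $K_0$ be the algebraic closure of $\CC(a)$, and $F$ that of $K_0(X,Y)$. Differentiating the optimality condition $\nabla f=0$ shows that $\partial_jX\in F^d$, so $F$ is stable.

For a $\CC$-derivation $\delta$ of a field $E\supseteq F$, define $\omega(\delta)\in\g\otimes E$ by
\[
\delta Y=\alpha(\delta)Y+Y\omega(\delta),\qquad \alpha(\delta)=\sum_jA_j\,\delta u_j/u_j .
\]
Then $\omega(\partial_j)=0$. Since $d\alpha=\alpha\wedge\alpha=0$, computing $[\delta,\delta']Y$ gives
\begin{equation}\label{MC}
\omega([\delta,\delta'])=\delta\,\omega(\delta')-\delta'\omega(\delta)+[\omega(\delta),\omega(\delta')].
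\end{equation}
Moreover, $f^{(\beta)}=b_\beta^TYz^0$ and $f_e^{(\beta)}=b_\beta^TYez^0$ with the same $b_\beta\in B^N$. Hence, if $\delta$ kills $K_0$ and $\omega(\delta)=e\in\g$, then
\begin{equation}\label{chain}
\delta f^{(\beta)}=f_e^{(\beta)}+\ip{\nabla f^{(\beta)}}{\delta X},\qquad\text{and in particular}\qquad \delta X=-H^{-1}\nabla f_e .
\end{equation}

We use two elementary facts. If a subspace of $E^N$ is preserved by a derivation acting on coordinates, then the derivation kills the entries of its reduced echelon basis. A proper subalgebra of a nilpotent Lie algebra is killed by a nonzero \emph{character}, that is, a linear functional that vanishes on commutators.

\begin{lemma}\label{frame}
The map $\omega:\Der(F/K_0)\to\g\otimes F$ is bijective.
\end{lemma}

\begin{proof}
If $\omega(\delta)=0$, then $\delta X=0$ by \eqref{chain}, so $\delta Y=0$ and $\delta=0$.

Let $\h$ be the image. Since $\omega(\partial_j)=0$, it is also the image of $\Der(F/\CC)$. By \eqref{MC} it is preserved by the $\partial_j$, so it has a basis in $\g$. By \eqref{MC} again, it is a subalgebra. If it is proper, a nonzero character $\chi$ of $\g$ kills it. As $\chi\circ\log$ is a homomorphism on $G$, this says that
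\[
d\,\chi(\log Y)=\sum_j\chi(A_j)\,du_j/u_j\quad\text{in }\Omega_{F/\CC}.
\]
The $A_j$ generate $\g$, so the $\chi(A_j)$ are not all zero. By Lemma \ref{residue} some monomial in the $u_j$ is constant, contrary to their choice.
\end{proof}

For $e\in\g$ let $\delta_e=\omega^{-1}(e)$. By \eqref{MC} and Lemma \ref{frame}, it commutes with the $\partial_j$. Let $K_1$ be the algebraic closure of the field generated over $K_0$ by the coordinates of the image of $Y$ in $G/G_1$. For $\delta\in\Der(F/K_0)$ we have $\alpha(\delta)\in\n\otimes F$, and $\n$ is an ideal. So $\delta$ kills $K_1$ exactly when $\omega(\delta)\in\n\otimes F$. Thus $K_1$ is the common kernel of the $\delta_e$ with $e\in\n$, and it is stable.

Put $w_i=h_i^q\nu_i$. These $n$ points span $\RR^d$ affinely, since the origin is interior to their convex hull. By Lemma \ref{branches} and \eqref{chain}, the vectors $\delta_eX$ with $e\in\n$ span $F^d$. Also $\delta_ef=h_1^{q+1}-h_2^{q+1}\ne0$ for some $e\in\n$. Therefore
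\begin{equation}\label{outside}
\text{the coordinates of $X$ are algebraically independent over $K_1$, and } f\notin K_1 .
\end{equation}

Call a field $K$ with $K_1\subseteq K\subseteq\mathcal U$ \emph{admissible} if it is algebraically closed, stable, and algebraically disjoint from $F$ over $K_1$. Fix such a $K$, and let $E$ be the algebraic closure of $KF$. The $\delta_e$ with $e\in\n$ extend to $K$-derivations of $E$, and $\omega:\Der(E/K)\to\n\otimes E$ is bijective. A \emph{deformation} is a $K$-linear combination $D$ of the $\partial_j$. A \emph{first integral} of $D$ is an element of $E\setminus K$ that $D$ kills.

\begin{lemma}\label{eigen}
If $D$ has a first integral, then $DW/W\in K$ for some monomial $W$ in the $u_j$ with $j\in\mathcal J_1$.
\end{lemma}

\begin{proof}
Let $C$ be the kernel of $D$ in $E$, and let $\mathcal V\subsetneq\Der(E/K)$ consist of the derivations that kill $C$. Put $\h=\omega(\mathcal V)$. We have $\omega(D)=0$ and $[D,\mathcal V]\subseteq\mathcal V$. So by \eqref{MC}, $D$ preserves $\h$, and $\h$ has a basis with entries in $C$. Applying \eqref{MC} to this basis shows that $\h$ is a proper subalgebra of $\n\otimes E$.

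For $e\in\n$, the derivation $\delta_e$ commutes with $D$. Hence it preserves $C$, and $[\delta_e,\mathcal V]\subseteq\mathcal V$. By \eqref{MC}, the proper subspace $\h+[\n,\n]\otimes E$ is preserved by $D$ and by all these $\delta_e$. It is therefore killed by a nonzero character $\chi$ of $\n$ with coefficients in $K\cap C$.

The form $\chi\circ\omega\in\Omega_{E/K}$ vanishes on $\mathcal V$. So it equals $\sum_ic_i'\,dc_i$, with $c_i\in C$ and the $dc_i$ linearly independent. Applying $D$ to $\chi(e)=\sum_ic_i'\,\delta_ec_i$ for all $e\in\n$ shows that $c_i'\in C$.

Write $Y=Y_0Z$ with $Y_0\in G(K_1)$ and $Z\in G_1(F)$. Put $y=\chi(\log Z)$ and $\lambda_j=\chi(Y_0^{-1}A_jY_0)\in K$ for $j\in\mathcal J_1$. The $\lambda_j$ are not all zero, because the $Y_0^{-1}A_jY_0$ generate $\n\otimes K$. The definition of $\omega$ now gives
\begin{equation}\label{descend}
dy-\sum_{j\in\mathcal J_1}\lambda_j\frac{du_j}{u_j}=\sum_ic_i'\,dc_i\quad\text{in }\Omega_{E/K}.
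\end{equation}

Consider the formal flow $\sigma=\exp(\tau D):E\to E[[\tau]]$. It is a ring homomorphism that fixes $C$ and maps $K$ into $K[[\tau]]$. Map \eqref{descend} to $\Omega_{E((\tau))/K((\tau))}$ once by the inclusion and once by $\sigma$, and subtract. The right sides cancel, leaving
\[
d(\sigma y-y)=\sum_j\sigma(\lambda_j)\frac{d\,\sigma u_j}{\sigma u_j}-\sum_j\lambda_j\frac{du_j}{u_j}.
\]
By Lemma \ref{residue}, some monomial $\prod_j(\sigma u_j)^{k_j}u_j^{-k_j'}$ is algebraic over $K((\tau))$. Every $K$-derivation of $E$, acting on coefficients, kills this series, so all its coefficients lie in $K$. The constant term is $\prod_j u_j^{k_j-k_j'}$. Since $X$ is algebraically independent over $K$, the choice of $\mathcal J_1$ forces $k_j=k_j'$ for all $j$. The coefficient of $\tau$ is then $DW/W$ for $W=\prod_ju_j^{k_j}$.
\end{proof}

\section{Finding the Deformations That Have a First Integral}\label{rigid}

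Call $D$ a \emph{similarity} if it moves all the facets by one vector field $\xi\mapsto M\xi+v_0$ over $K$, where $M$ is a scalar matrix plus a skew-symmetric matrix. The similarities form a $K$-vector space of dimension at most $d(d+1)/2+1$. Inner products are extended bilinearly below.

\begin{lemma}\label{similarity}
Let $d$ and $n$ be as in Theorem \ref{main}. If $D$ has a first integral, then $D$ is a similarity.
\end{lemma}

\begin{proof}
Take $W$ from Lemma \ref{eigen}, with $DW=\kappa W$. Let $R$ be the algebraic closure of $K(X)$ in $E$. For $v\in R^d$, let $D_v$ be the derivation of $R$ that agrees with $D$ on $K$ and has $D_vX=v$. Put $g=\nabla W/W\ne0$ and $\kappa'=\kappa-D_0W/W$. Let $\Gamma$ be the derivative of $\nabla f$ along $D$ with $X$ held fixed. Then $H\,DX+\Gamma=0$ and $\ip g{DX}=\kappa'$, so
\begin{equation}\label{border}
\det\begin{pmatrix}H&\Gamma\\ g^T&-\kappa'\end{pmatrix}=0 .
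\end{equation}

Let $\mathcal C$ be the space of $c\in R^n$ with $\sum c_iw_i=0$; if $d\ge3$, we also require $\sum c_i=0$. For $c\in\mathcal C$ define $H_c$ and $\Gamma_c$ by
\[
\sum_ic_iD_vw_i=H_cv+\Gamma_c,\qquad\text{so that}\qquad H_c=-q\sum_ic_ih_i^{q-1}\nu_i\nu_i^T .
\]
We have $\nabla h_i^{q+1}=-(q+1)w_i$. By Lemma \ref{branches} and \eqref{chain}, some $R$-linear combination $\delta$ of the $\delta_e$, $e\in\n$, kills $X$, hence $R$, and satisfies $\delta H=H_c$ and $\delta\Gamma=\Gamma_c$. The determinant \eqref{border} is homogeneous of degree $d$ in $(H,\Gamma)$. Applying $\delta^d$ shows that it also vanishes at $(H_c,\Gamma_c)$. Thus
\begin{equation}\label{test}
c\in\mathcal C,\quad \det H_c\ne0,\quad H_cv+\Gamma_c=0\quad\Longrightarrow\quad \ip gv=\kappa',\ \text{that is,}\ D_vW=\kappa W .
\end{equation}
This is a purely algebraic condition, which we now solve.

\medskip
\emph{The case $d=2$.} Up to a constant, $\log W=\sum k_iL_i$ with integers $k_i$. We label the edges so that $k_1\ne0$.

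Take any set $\mathcal I$ of three edges. There are $\gamma_i\in K^\times$ with $\sum_{\mathcal I}\gamma_i\nu_i=0$. Let $c_i=\gamma_ih_i^{-q}$ on $\mathcal I$ and $c_i=0$ elsewhere. Since $\sum\gamma_iD\nu_i=-\sum(D\gamma_i)\nu_i$,
\[
\sum_ic_iD_vw_i=q\sum_{i\in\mathcal I}\gamma_i\Big(\frac{D_vh_i}{h_i}-\theta_i\Big)\nu_i,\qquad \theta_i=\frac{D\gamma_i}{q\gamma_i}\in K .
\]
This vanishes exactly when, for some $\mu$,
\begin{equation}\label{lines}
D_vh_i=(\theta_i+\mu)h_i\qquad(i\in\mathcal I).
\end{equation}
These equations read $\ip{\nu_i}{v-\mu X}+\mu p_i=D_0h_i-\theta_ih_i$. The three lines are not concurrent, so there is a unique solution, and $\mu$ and $v-\mu X$ are affine in $X$ over $K$. Hence $v=\ip{\lambda}{X}X+(\text{an affine map})$ with $\lambda\in K^2$. By \eqref{test}, $D_v\log W\in K$.

Put $r_j=\|P_j-X\|$ and $N_j=\det(X-P_j,\,v-DP_j)$. If $h$ and $s$ are the normal and tangential coordinates of $P_j-X$ for an edge $i$ at $P_j$, then
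\[
D_v\sinh^{-1}\frac sh=\frac{hD_vs-sD_vh}{h\,r_j}=\frac{N_j+\eta_ir_j^2}{h_ir_j},\qquad \eta_i=\ip{Dt_i}{\nu_i}\in K .
\]
The $r_j^2$ are pairwise coprime nonsquares in $K[X]$, so $1,1/r_1,\dots,1/r_n$ are linearly independent over $K(X)$. The coefficient of each $1/r_j$ in $D_v\log W$ must therefore vanish. By \eqref{L}, it follows that $r_j^2$ divides $(k_{j-1}h_j-k_jh_{j-1})N_j$. For $j=1,2$, the first factor is linear with a real nonzero gradient, so it is coprime to $r_j^2$. Thus $r_j^2$ divides
\[
N_j=\det\big(X-P_j,\,v(P_j)-DP_j\big)+\det\big(X-P_j,\,v'(P_j)(X-P_j)\big),
\]
where $v'$ is the Jacobian matrix. Consequently, for $j=1,2$, we have $v(P_j)=DP_j$, and $v'(P_j)$ is scalar plus skew-symmetric.

Subtracting the two Jacobians shows that $(P_2-P_1)\lambda^T$ is scalar plus skew-symmetric. The determinant of such a matrix is the squared length of each column. Here it is zero, while $\|P_2-P_1\|^2\ne0$, so $\lambda=0$. Hence $v$ is a similarity field. It is determined by its values at $P_1$ and $P_2$, so it does not depend on $\mathcal I$. By \eqref{lines}, $h_i$ divides $D_vh_i$ for every $i$. This says that $D$ moves every edge line by $v$.

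\medskip
\emph{The case $d\ge3$.} Let $X'$ be a second vector of indeterminates over $K$, and $R'$ the algebraic closure of $K(X')$. A prime on $M,m_0,s,z,h$ below denotes the image under a $K$-isomorphism $R\to R'$ with $X\mapsto X'$. Note that $R\cap R'=K$.

The $(\nu_i,p_i)$ are independent generic points of the quadric $\{(\nu,p):\ip\nu\nu=1\}$ over $\CC(X,X')$. This gives the following interpolation principle. \emph{If a linear combination, over any extension field, of at most $n$ rational functions of $(\nu,p)$ defined over $\CC(X,X')$ vanishes at these $n$ points, then it vanishes on the quadric.}

Write $h=p-\ip\nu X$. Since $q\ge2$, the constant $1$ and the distinct entries of $h^q\nu$ and $h^{q-1}\nu\nu^T$ are $\binom{d+2}2$ linearly independent functions on the quadric. So $c\mapsto H_c$ maps $\mathcal C$ onto the symmetric matrices.

Choose $v_1$ with $\ip g{v_1}=\kappa'$, and put $\Gamma_c^1=\Gamma_c+H_cv_1$. By \eqref{test}, $g^TH_c^{-1}\Gamma_c^1=0$ whenever $H_c$ is invertible. Let $\ip yg\ne0$. The affine space $\{c:H_cy=g\}$ contains a dense set on which $H_c$ is invertible. So $\ip y{\Gamma_c^1}=0$ on this space, and hence also on $\{c:H_cy=0\}$.

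It follows that $\Gamma_c^1=\mathcal T(H_c)$ for a linear map $\mathcal T$, and that $\mathcal T(\zeta\zeta^T)$ is parallel to $\zeta$ for generic $\zeta$. A quadratic map with this property has the form $\ip\zeta{v_2}\zeta$, so $\mathcal T(H_c)=H_cv_2$. Then $v=v_1-v_2$ satisfies $\sum c_iD_vw_i=0$ for all $c\in\mathcal C$. Equivalently, there are a matrix $M$ and a vector $m_0$ over $R$ with
\begin{equation}\label{affine}
qh_i^{q-1}\big(Dp_i-\ip{D\nu_i}X-\ip{\nu_i}v\big)\nu_i+h_i^qD\nu_i=h_i^qM\nu_i+m_0\qquad(i=1,\dots,n).
\end{equation}

The exterior product with $\nu_i$ gives $\nu_i\wedge D\nu_i=\nu_i\wedge(M\nu_i+h_i^{-q}m_0)$. The left side is defined over $K$, so
\[
\nu\wedge\big((M-M')\nu+h^{-q}m_0-(h')^{-q}m_0'\big)=0
\]
at the $n$ points. Each coordinate involves at most $2d+3\le\binom{d+2}2$ functions, so the identity holds on the quadric. The pole along $h=0$ gives $m_0=0$, and then $M-M'$ is scalar. Thus $M=M_0+sI$ with $M_0$ traceless and defined over $K$. Since $\ip{\nu_i}{D\nu_i}=0$,
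\[
D\nu_i=M_0\nu_i-\beta(\nu_i)\nu_i,\qquad \beta(\nu)=\ip{M_0\nu}\nu .
\]

The inner product of \eqref{affine} with $\nu_i$ now reads
\[
q\,Dp_i=(\beta(\nu_i)+s)p_i-(q+1)\beta(\nu_i)\ip{\nu_i}X+\ip{\nu_i}z,\qquad z=qM_0^TX+qv-sX .
\]
Subtracting the primed equation gives
\[
(s-s')p-(q+1)\beta(\nu)\ip\nu{X-X'}+\ip\nu{z-z'}=0
\]
at the $n$ points. This involves $\binom{d+2}2$ functions, so it holds on the quadric. Hence $s=s'$, and
\[
(q+1)\beta(\nu)\ip\nu{X-X'}=\ip\nu\nu\ip\nu{z-z'}
\]
as cubic forms in $\nu$. The irreducible form $\ip\nu\nu$ therefore divides $\beta$. Since $M_0$ is traceless, $\beta=0$, and then $z=z'$. So $M_0$ is skew-symmetric, $s$ and $z$ are defined over $K$, and
\[
D\nu_i=M_0\nu_i,\qquad q\,Dp_i=sp_i+\ip{\nu_i}z .
\]
This is the similarity with vector field $\xi\mapsto M_0\xi+(s\xi+z)/q$.
\end{proof}

\section{The Number of Variables in a Closed-form Expression for the Optimal Point}\label{count}

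\begin{proof}[Proof of Theorem \ref{main}]
Consider a formula of arity $k<\rho$ on $U$, and replace its terms by their Taylor series at $a^0$. We show by induction that all of them lie in an admissible field. We start with $K_1$, which contains the terms of type (i). A term of type (ii) is algebraic over the current field $K$, and so belongs to it.

Consider a term $\varphi(g_1,\dots,g_k)$ with $g_j\in K$. The deformations with $Dg_1=\dots=Dg_k=0$ form a space of dimension at least
\[
m-k>d(d+1)/2+1 .
\]
So one of them, $D$, is not a similarity. By Lemma \ref{similarity}, its kernel in $E$ lies in $K$.

Let $\Sigma$ be the set of Taylor series of all the partial derivatives of $\varphi$, including $\varphi$ itself, evaluated at $(g_1,\dots,g_k)$. By the chain rule, $K(\Sigma)$ is stable and $D$ kills $\Sigma$. Choose a $K$-basis of $K[\Sigma]$ consisting of products of elements of $\Sigma$. This basis remains linearly independent over $E$. Otherwise take a shortest relation, with one coefficient equal to $1$. Applying $D$ gives a shorter relation, so $D$ kills all the coefficients. They then lie in $K$, which is impossible.

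Thus $K(\Sigma)$ and $E$ are linearly disjoint over $K$. The algebraic closure of $K(\Sigma)$ is therefore admissible, and the induction is complete. An admissible field meets $F$ only in $K_1$. By \eqref{outside}, it contains neither a coordinate of $X$ nor $f$.

For the upper bound, choose $d+1$ affinely independent vertices. Apply the similarity that sends the first to the origin, the second to the first unit vector, and the Gram-Schmidt frame of the vertices to the standard frame. This takes only steps of type (ii). The normalized polytopes form a manifold of dimension $\rho$, on which $\rho$ of the entries of the $(\nu_i,p_i)$ are local coordinates. The normalized optimal point and value are analytic functions of these coordinates. Undoing the similarity completes the formula.
\end{proof}

\section{The Optimal Point of a Triangle with Algebraic Vertices}\label{baker}

\begin{proof}[Proof of Theorem \ref{triangle}]
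For an equilateral triangle, $X^*$ is the centroid. Conversely, suppose that $X^*$ is algebraic, and move it to the origin. Let $\ell_i$ be the edge lengths and $r_i=\|P_i\|$. For $q=1$ we have $-\nabla f=\int_{\partial P}\xi/\|\xi\|$, and for $q=2$ we have $-\nabla f=\sum J_i\nu_i$. So the optimality condition is
\begin{align*}
\sum_i(r_{i+1}-r_i)t_i+\sum_ih_iL_i\nu_i&=0&&(q=1),\\
\sum_i(s_i^+r_{i+1}-s_i^-r_i)\nu_i+\sum_ih_i^2L_i\nu_i&=0&&(q=2).
\end{align*}
By Baker's theorem \cite[Theorem 2.2]{B75}, a nonzero linear combination of logarithms of algebraic numbers, with algebraic coefficients, is transcendental. So the two sums vanish separately. Up to a factor, the only linear relation among the $t_i$, or among the $\nu_i$, has coefficients $\ell_i$.

We show first that the $r_i$ are equal. For $q=1$, the differences $r_{i+1}-r_i$ are proportional to the $\ell_i$ and add up to zero, so they vanish. For $q=2$, the number
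\[
\ip{r_{i+1}P_{i+1}-r_iP_i}{P_{i+1}-P_i}/\ell_i^2
\]
does not depend on $i$. So the affine map with $P_i\mapsto r_iP_i$ has a linear part whose symmetric part is scalar. In complex notation, $(r_i-\lambda)P_i=\beta$ for some $\lambda,\beta\in\CC$. If $\beta\ne0$, the points $1/P_i=(r_i-\lambda)/\beta$ are collinear, and the origin lies on the circumcircle. This is impossible for an interior point. So $\beta=0$, and the $r_i$ are equal.

Write $r$ for their common value and $\ell_i=2r\tanh y_i$. Then $h_i=r/\cosh y_i$ and $L_i=2y_i$. The vanishing of the second sum says that
\[
\frac{h_i^qL_i}{\ell_i}=\frac{r^{q-1}y_i}{\sinh y_i\,\cosh^{q-1}y_i}
\]
does not depend on $i$. The right side is strictly decreasing in $y_i$, so the three edges are equal.
\end{proof}

\section{Discussions}

Evaluating the continuous Fermat-Weber objective and minimizing it are problems of different kinds. For an $n$-gon, the first needs only the logarithm, while the second needs a function of $2n-4$ variables. In every fixed dimension $d\ge2$, no collection of smooth special functions with a bounded number of arguments gives the optimal point for all $n$. This concerns exact formulas only. It places no obstacle in the way of iterations such as the Weiszfeld-type procedure of \cite{ZC14}.

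For $d\ge3$ and $d+1\le n<\binom{d+2}2$, which includes the tetrahedron, we have proved Theorem \ref{indep} but not Theorem \ref{main}. The restriction on $n$ enters only through the interpolation principle in Lemma \ref{similarity}, where we use just the branches of $f$ attached to facets. The branches attached to smaller faces may be enough to remove it.

\end{document}
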